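# THE EXACT COST OF AN OVERSPECIFIED LATENT RANK IN BOUNDED-DEGREE GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized estimators for latent-variable Gaussian graphical models require a working rank. A single redundant factor gives the population likelihood an unbounded set of maximizers, some with the wrong graph. We show that sampling noise removes this ambiguity in high dimension. Consider $p$ observed variables, $n\ge(1+\epsilon_0)p$ samples, a well-conditioned sparse component of bounded degree, and an incoherent latent component whose rank is at most a small power of $p$. The latent eigenvalues are unrestricted. We maximize the unpenalized likelihood under a degree cap and an edge budget, both possibly too large, at any working rank $k$ between the true rank and $(1-\epsilon_0)p$. With probability tending to one, a maximizer exists. After division by an explicit scalar, its sparse part nearly solves a latent-free least-squares problem whose noise variance is inflated by an explicit factor $1/v_k$. With the correct edge budget and edges of size at least $C\sqrt{\log p/n}$, its squared error is asymptotically $1/v_k$ times the Cramér–Rao value for a known graph and observed hidden variables. This factor tends to one when $k=o(p)$. The results concern global and near-global optimizers, not the convergence of an algorithm.

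## 1 INTRODUCTION

A latent-variable Gaussian graphical model (LVGGM) writes the precision matrix of $p$ observed variables as $\Theta^\star=S^\star-L^\star$. The sparse matrix $S^\star$ is their precision given the hidden variables, and $L^\star\succeq0$ has low rank $r_\star$. Chandrasekaran et al. (2012a) estimate the pair by a penalized convex program, and Meng et al. (2014) give further error bounds. Ren and Zhou (2012) recover edges of size $\sqrt{\log p/n}$ by thresholding, provided the entries of $L^\star$ are no larger than that order.

Another approach constrains the rank instead of penalizing the trace (Yuan, 2012; Lauritzen and Meinshausen, 2012). Writing $L=BB^\top$ leads to the gradient method of Xu et al. (2017). It also leads to the scaled method of Anonymous (2027), whose local rate is free of the latent condition number. Both analyses use the true rank. The latter paper, which is our starting point, also assumes an identified support. It leaves unknown rank and support open, noting that surplus columns may make $B^\top B$ singular.

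Singularity is not the only obstacle. If the working rank $k$ exceeds $r_\star$, then every pair

$$(S^\star+t\,uu^\top,\;L^\star+t\,uu^\top),\qquad t\ge0,\tag{1}$$

fits the population distribution exactly. Taking $u=e_i$ sends a diagonal entry to infinity. Taking $u=e_i\pm e_j$ can erase a true edge or create a false one. Damped preconditioners handle surplus columns in matrix sensing (Zhang et al., 2021; Xu et al., 2023), but they do not address this loss of identification.

In factor analysis, an escape of a conditional precision to infinity is called a Heywood case, and fitting too many factors is a recognized cause. Sterzinger et al. (2025) review the problem and prevent it by penalization in fixed dimension. The high-dimensional likelihood theory of Bai and Li (2012) uses the true number of strong factors and restricts the variances to a compact set. Moon and Weidner (2015) allow a bounded number of surplus factors when estimating a fixed number of panel regression coefficients by least squares. Here the parameter of interest has growing dimension and unknown support, and there may be order $p$ surplus factors.

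A heuristic suggests why estimation remains possible. Let $L^\star=0$, $k=1$ and $n\gg p\gg1$. The spare factor lowers the deviance by about $2p$ if it fits the leading direction of the sampling noise. It gains only about $p$ if it escapes along one coordinate. The sample likelihood should therefore prefer to spend it on noise.

We prove that this preference persists for every $k\le(1-\epsilon_0)p$, and we compute its effect. The model has bounded degree, a well-conditioned $S^\star$, an incoherent latent subspace of rank at most $p^{c_0}$, and $n\ge(1+\epsilon_0)p$. Under these assumptions, the contributions are:

1. The degree-capped maximum likelihood estimator exists with overspecified rank and support. Up to an explicit scalar, it is equivalent to a latent-free sparse least-squares fit (Theorem 1). No lower bound on edges or latent eigenvalues is needed.
2. The rescaled sparse component attains the latent-free Frobenius rate. With the correct budget and a minimum edge strength, we determine its error including the constant (Corollaries 2 and 3).
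3. The factor Gram matrix is uniformly nonsingular at all near-optimal points, including when most columns are redundant (Corollary 4).

The description by a bias factor and a variance factor parallels that of Sur and Candès (2019) for logistic regression. The proof is different. It rests on a dispersion inequality for Marchenko–Pastur laws (Lemma 6).

**Organization and notation.** Section 2 defines the estimator, Section 3 states the theorem, and Section 4 gives its consequences. All proofs are in the appendix. We write $\|A\|_{\max}$ for the largest absolute entry and $\|A\|_1$ for the trace norm. The matrix $S^\star$ has $s_\star$ nonzero off-diagonal entries, counting both entries of each edge, and $\beta_{\min}$ is their smallest magnitude. Eigenvalues are listed in decreasing order.

## 2 THE ESTIMATOR

### 2.1 Likelihood with a working rank

Let $\widehat\Sigma$ be the sample second-moment matrix of $n$ independent draws from $\mathcal N(0,\Sigma^\star)$, where $\Sigma^\star=(\Theta^\star)^{-1}$. Set

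$$\ell_n(\Theta)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle,\qquad f_n(S,B)=\ell_n(S-BB^\top).$$

Let $\mathcal S$ be the cone of symmetric matrices with at most $d$ nonzero off-diagonal entries per row and at most $s$ in total. We minimize $f_n$ over $S\in\mathcal S$ and $B\in\mathbb R^{p\times k}$ with $S-BB^\top\succ0$. This is the estimator of Anonymous (2027), with $r_\star$ replaced by $k$ and a degree cap added. No bound is imposed on the size of any parameter.

### 2.2 Eliminating the factor

Let $(\lambda_j,u_j)$ be the eigenpairs of $S^{1/2}\widehat\Sigma S^{1/2}$, and let $l_j$ be the eigenvalues of $S^{-1/2}BB^\top S^{-1/2}$. With $h(\lambda)=\lambda-1-\log\lambda$, von Neumann's trace inequality gives

$$f_n(S,B)-\ell_n(\widehat\Sigma^{-1})\ge\sum_{j\le k}h\big(\lambda_j(1-l_j)\big)+\sum_{j>k}h(\lambda_j).\tag{2}$$

Equality holds exactly when the ordered eigenvectors can be aligned. As in Jöreskog (1967), the optimal factors therefore satisfy

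$$BB^\top=S^{1/2}\sum_{j\le k}(1-1/\lambda_j)_+u_ju_j^\top S^{1/2}.\tag{3}$$

## 3 EXISTENCE AND EQUIVALENCE AT AN OVERSPECIFIED RANK

### 3.1 Assumptions and error measures

Fix $\epsilon_0\in(0,1)$, $d\ge0$ and $M\ge1$. All other quantities may vary as $p\to\infty$.

**Assumption 1 (Sparse component).** *$S^\star\in\mathcal S$, $M^{-1}I\preceq S^\star\preceq MI$, and $S^\star-L^\star\succ0$.*

**Assumption 2 (Incoherence).** *The projector $P_\star$ onto the range of $L^\star$ satisfies $\max_i\|P_\star e_i\|^2\le p^{-\epsilon_0}$.*

Assumption 2 is stronger than the transversality condition of Anonymous (2027). On the other hand, latent eigenvalues may be arbitrarily small, and $\Theta^\star$ may be arbitrarily close to singular. Errors are measured in the Fisher norm of the conditional model,

$$\|X\|_\star=\|S^{\star-1/2}XS^{\star-1/2}\|_F.$$

Put $\delta=\sqrt{p/n}$. The standardized Marchenko–Pastur law is

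$$\nu(dx)=\frac{\sqrt{(4-(x-\delta)^2)_+}}{2\pi(1+\delta x)}\,dx.$$

Let $\tau_k$ be the point of its support with $\nu(\tau_k,\infty)=k/p$, and let $\bar x$ be its mean conditional on $x\le\tau_k$. Define

$$b_k=\frac1{1+\delta\bar x},\qquad v_k=\int_{x\le\tau_k}(x-\bar x)^2\,\nu(dx).\tag{4}$$

Both constants depend only on $(n,p,k)$.

Define $K\succeq0$ and the standard Wishart matrix $W$, with mean $I$, by

$$I+K=S^{\star1/2}\Sigma^\star S^{\star1/2},\qquad W_K:=S^{\star1/2}\widehat\Sigma S^{\star1/2}=(I+K)^{1/2}W(I+K)^{1/2}.$$

Let $\Pi$ project onto the eigenvectors of the $p-k$ smallest eigenvalues of $W$, and set

$$Y=S^\star+v_k^{-1}S^{\star1/2}(b_k^{-1}I-W)\,\Pi\,S^{\star1/2}.\tag{5}$$

The law of $Y$ does not involve $L^\star$. Its whitened noise is rotation invariant, with squared Frobenius norm $(1+o(1))p^2/(nv_k)$.

### 3.2 Main guarantee

**Theorem 1 (Least-squares equivalence).** *There is $c_0>0$, depending only on $(\epsilon_0,d,M)$, with the following property. Suppose Assumptions 1–2 hold and*

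$$n\ge(1+\epsilon_0)p,\qquad r_\star\le p^{c_0},\qquad r_\star\le k\le(1-\epsilon_0)p.$$

*With probability tending to one, $f_n$ attains its minimum, and every minimizer $(\widehat S,\widehat B)$ satisfies*

$$\|\widehat S/b_k-Y\|_\star^2\le\min_{S\in\mathcal S}\|S-Y\|_\star^2+\frac{p^{1-c_0}}n,\tag{6}$$

$$\|\widehat S/b_k-S^\star\|_{\rm op}\le p^{-c_0}\sqrt{p/n}.\tag{7}$$

The slack in (6) is negligible beside $p/n$, the squared error of estimating the diagonal alone. There is no upper bound on $n$. The theorem therefore applies even when the sample objective is extremely close to the unidentified population objective.

The range of $k$ cannot be extended to $p-1$. At that rank, every positive definite $S\in\mathcal S$ has a multiple with $\lambda_p=1$, which fits $\widehat\Sigma$ exactly.

The proof shows first that all but $o(p)$ entries of $\widehat S$ are accurate. It then computes the likelihood cost of an error confined to few rows. Finally, it expands the objective to second order at the resulting uniformly accurate point.

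## 4 STATISTICAL AND ALGORITHMIC CONSEQUENCES

In this section the hypotheses of Theorem 1 hold, and conclusions hold with probability tending to one. Constants $c,C>0$ depend only on $(\epsilon_0,d,M)$.

**Corollary 2 (Rates without signal conditions).** *Every minimizer satisfies*

$$\|\widehat S/b_k-S^\star\|_F^2\le C\,\frac{p+s\log p}n,\qquad\|\widehat B\widehat B^\top-L^\star\|_{\rm op}\le C\sqrt{p/n}.$$

The first bound is the familiar rate for a sparse precision matrix without hidden variables (Rothman et al., 2008). It has no term $pk/n$, although the factor may contain order $p^2$ parameters.

**Corollary 3 (Exact error and graph recovery).** *Suppose also that $s=s_\star$ and $\beta_{\min}\ge C\sqrt{\log p/n}$, with no edge condition if $s_\star=0$. Then*

$$\|\widehat S/b_k-S^\star\|_\star^2=(1+o(1))\,\frac{2p+s_\star}{n\,v_k}.\tag{8}$$

*At most $Cp^{1-c_0}/(n\beta_{\min}^2)$ edges are missing or false. In particular, the graph is recovered exactly when this quantity is below one.*

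The value $(2p+s_\star)/n$ is the Cramér–Rao value when the graph is known and the hidden variables are observed. Thus $v_k$ is the exact relative efficiency. It tends to one when $k=o(p)$. For $k=p/2$ and $n\gg p$, it tends to $\frac12(1-64/(9\pi^2))\approx0.14$.

**Corollary 4 (Nonsingular Gram matrix).** *For $k\ge1$, every feasible pair with $f_n(S,B)\le\min f_n+cp/n$ satisfies $B^\top B\succeq c\sqrt{p/n}\,I$.*

Consequently, a feasible descent method that reaches this sublevel set can use the undamped Gram preconditioner at all later iterations.

## 5 CONCLUSION AND DISCUSSION

In the regime of Theorem 1, an overspecified rank does not destroy likelihood estimation, although it destroys population identification. The surplus factors absorb the upper part of the noise spectrum. This rescales the sparse component by $b_k$ and inflates its noise variance by $1/v_k$.

Several restrictions remain. The degree is bounded, the sample size exceeds the dimension, and the exponent $c_0$ is small. At edge strength $\sqrt{\log p/n}$ we prove exact asymptotic error and $o(p)$ wrong edges, but not exact graph recovery. We also do not prove that a polynomial-time method reaches the sublevel set of Corollary 4.

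## REFERENCES

Anonymous. Taming latent ill-conditioning in Gaussian graphical model estimation. Submission to ICLR, 2027.

V. Bach, J.-M. Barbaroux, B. Helffer, and H. Siedentop. On the stability of the relativistic electron-positron field. *Comm. Math. Phys.*, 201, 1999.

J. Bai and K. Li. Statistical analysis of factor models of high dimension. *Ann. Statist.*, 40, 2012.

P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 46, 1997.

A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 19, 2014.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 49, 2016.

V. Chandrasekaran, P. Parrilo, and A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40, 2012a.

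B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

K. Jöreskog. Some contributions to maximum likelihood factor analysis. *Psychometrika*, 32, 1967.

S. Lauritzen and N. Meinshausen. Discussion of Chandrasekaran et al. *Ann. Statist.*, 40, 2012.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Z. Meng, B. Eriksson, and A. Hero. Learning latent variable Gaussian graphical models. *ICML*, 2014.

H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83, 2015.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40, 1993.

Z. Ren and H. Zhou. Discussion of Chandrasekaran et al. *Ann. Statist.*, 40, 2012.

A. Rothman, P. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2, 2008.

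J. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

P. Sterzinger, I. Kosmidis, and I. Moustaki. Maximum softly penalised likelihood in factor analysis. arXiv:2510.06465, 2025.

P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.

D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.*, 155, 1993.

K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5, 1971.

P. Xu, J. Ma, and Q. Gu. Speeding up latent variable Gaussian graphical model estimation via nonconvex optimization. *NeurIPS*, 2017.

X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.

M. Yuan. Discussion of Chandrasekaran et al. *Ann. Statist.*, 40, 2012.

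J. Zhang, S. Fattahi, and R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

## APPENDIX

**Guide.** Appendix A fixes notation and lists the results we cite. Appendix B proves the supporting lemmas, Appendix C the theorem, and Appendix D the corollaries.

## A NOTATION AND CONSTANTS

### A.1 Coordinates

Throughout, $p$ is large and $c,C>0$ depend only on $(\epsilon_0,d,M)$. We take $c_0\le0.01$ and reduce it as needed. The symbol $\varepsilon$ denotes a number in $[p^{-0.1},c]$. Write

$$r=r_\star,\quad b=b_k,\quad\omega=b_kv_k,\quad\gamma=\delta^2,\quad R=r+\log^2p.$$

The quantities $b$, $\omega$ and $\tau_k-\bar x$ lie in $[c,C]$.

Let $Z=(W-I)/\delta$ have eigenvalues $\zeta_a$, and put $G=b(Z-\bar xI)\Pi$. The measure $\sigma(dx)=(1+\delta x)\nu(dx)$ is the semicircle law on $[\delta-2,\delta+2]$. Its transform $g(z)=\int(x-z)^{-1}d\sigma$ satisfies $|g|\le1$ and $g^{-1}=\delta-z-g$.

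We parametrize

$$S=b(S^\star+\delta\Delta),\qquad A=S^{\star-1/2}\Delta S^{\star-1/2},\qquad T=I+\delta A.$$

Subscripts on $\Delta$ carry over to $A$. Set $\bar a=\operatorname{tr}A/p$, $\mathring A=A-\bar aI$ and $A^\circ=\mathring A/(1+\delta\bar a)$.

Call a symmetric $\Delta$ *sparse* if each row has at most $2d+1$ nonzero entries. This holds whenever $S\in\mathcal S$. For sparse $\Delta$ we have $\|A\|_{\rm op}\le C\|\Delta\|_{\max}$ and $\|A\|_F\asymp\|\Delta\|_F$. Define

$$m(t)=\#\{(i,j):|\Delta_{ij}|>t\},\qquad\mathcal E(t)=\sum_{|\Delta_{ij}|>t}\min(\Delta_{ij}^2,1).$$

A greedy choice gives $cm(t)$ rows with disjoint supports and norms above $t$. Hence the eigenvalues $\theta_a$ of $A$ satisfy

$$\#\{a:|\theta_a|>t/M\}\ge cm(t),\qquad\sum_a\min(\theta_a^2,1)\ge c\,\mathcal E(0).\tag{9}$$

The second inequality follows by integrating the first.

The range of $K$ is $S^{\star-1/2}\operatorname{ran}L^\star$. A polynomial of degree $j$ in $S^\star$ approximates $S^{\star-1}$ within $Ce^{-cj}$, and its columns have at most $(d+1)^j$ nonzero entries. Take $j$ to be a small multiple of $\log p$. Assumption 2 then gives, for some $c_1\in(0,1)$,

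$$\max_i\|P_{\operatorname{ran}K}S^{\star-1/2}e_i\|^2\le p^{-c_1}.\tag{10}$$

### A.2 Results used

**(R1) Rigidity.** With probability tending to one, each $\zeta_a$ is within $p^{-0.6}$ of the upper $a/p$ quantile of $\nu$. For $n\le p^4$, this follows from Theorem 2.10 of Bloemendal et al. (2014). For $n>p^4$, the total variation distance from $Z$ to a normalized GOE matrix tends to zero (Bubeck et al., 2016). We then use (2.33) of Bloemendal et al., since the quantiles of $\nu$ and of the centered semicircle differ by $O(\delta^{2/3})=O(1/p)$.

We work on this event. The empirical law of $Z$ is then within $Cp^{-0.6}$ of $\nu$ in Kolmogorov distance, and $|\operatorname{tr}G|\le Cp^{0.4}$. The density of $\nu$ is bounded, and its quantile function is uniformly $2/3$-Hölder.

**(R2) Concentration.** The eigenvector matrix of $W$ can be taken Haar on $SO(p)$, independently of the eigenvalues. An $L$-Lipschitz function of it, in Frobenius norm, deviates from its mean by $t$ with probability at most $2e^{-cpt^2/L^2}$ (Meckes, 2019, Chapter 5).

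**(R3) Freeness.** For uniformly bounded symmetric matrices, the expected spectral moments of $OXO^\top+X'$, with $O$ Haar, differ by $o(1)$ from those of the free convolution (Collins and Śniady, 2006). Free convolution with $\nu$ has density bounded by the supremum of the density of $\nu$ (Voiculescu, 1993).

**(R4) Marchenko–Pastur laws.** For $T\succ0$, let $\nu_T$ be the limiting spectral law of sample covariance matrices with ratio $\gamma<1$ and the population spectrum of $T$. It has continuous density $\operatorname{Im}\mathsf m(x)/(\pi\gamma)$ on $(0,\infty)$. The companion Stieltjes transform $\mathsf m$ satisfies

$$z=-\frac1{\mathsf m}+\gamma\,\mathbb E\frac t{1+t\mathsf m}\tag{11}$$

in the upper half-plane and at real points of positive density (Silverstein and Choi, 1995). Here $\mathbb E$ averages over the eigenvalues $t$ of $T$.

**(R5) Sign patterns.** A family of $m$ real polynomials of degree at most $D$ in $N\le m$ variables realizes at most $(CDm/N)^N$ sign patterns. This is Warren's theorem in the form of Pollack and Roy (1993).

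### A.3 The profile objective

For $T\succ0$, define

$$\Phi(A)=\delta^{-2}\Big[\sum_{j>k}h(\lambda_j)+\sum_{j\le k}h(\lambda_j\wedge1)\Big].$$

By (2), minimizing $f_n$ is equivalent to minimizing $\Phi$. We have $\lambda_j=b(1+\delta x_j)$, where the $x_j$ are the eigenvalues of

$$X_K(A)=(W_K-I)/\delta+W_K^{1/2}AW_K^{1/2}.$$

Put $x_-=\delta-2-(1-\delta)^2/2$. For $\tau\ge\bar x$, let $\varphi_\tau(x)=\delta^{-2}h(b(1+\delta x'))$, where $x'$ is $x$ clipped to $[x_-,\tau]$. Thus

$$\varphi_\tau'(x)=\frac{b(x-\bar x)}{1+\delta x}\mathbf 1_{(x_-,\tau]}(x),\qquad\int\varphi_{\tau_k}'d\sigma=0,\qquad\int(x-\delta)\varphi_{\tau_k}'d\sigma=\omega.\tag{12}$$

Define $F_\tau(A)=\operatorname{tr}\varphi_\tau(X_K(A))-k\varphi_\tau(\tau)$. We use three facts.

**(P1)** Termwise comparison gives $\Phi\ge F_\tau$. Equality holds at $\tau=x_{k+1}$ if $x_{k+1}\ge\bar x$ and $x_p\ge x_-$.

**(P2)** The number of $x_j$ above $x>-1/\delta$ is the number of positive eigenvalues of $T-(1+\delta x)W_K^{-1}$. A rank-$m$ change of $A$ alters this count by at most $m$. Replacing $K$ by zero alters it by at most $2r$. For $\tau\le C$, these operations change $F_\tau$ by at most $Cm$ and $Cr$.

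**(P3)** If $\|A\|_{\rm op}\le c$, interlacing gives $x_j\ge\zeta_j-C\|A\|_{\rm op}$ for all $j$. It also gives $x_j\le\zeta_{j-r}+C\|A\|_{\rm op}$ for $j>r$. Since $k\ge r$, equality then holds in (P1), with $x_{k+1}\le C$. If $\|A\|_{\rm op}\le C\varepsilon$, then $|x_{k+1}-\tau_k|\le C\varepsilon$.

## B PROOFS OF SUPPORTING LEMMAS

### B.1 Eigenvector estimates

For an index interval $\mathcal I$, let $\Pi_{\mathcal I}$ project onto the corresponding eigenvectors of $W$.

**Lemma 5 (Uniform isotropy).** *With probability tending to one, the following hold for all intervals $\mathcal I,\mathcal I'$, all sparse $\Delta$, and all $\varepsilon$.*

*(i) If $|J|\le\varepsilon^3p$, the compression of $\Pi_{\mathcal I}-(|\mathcal I|/p)I$ to $S^{\star-1/2}\mathbb R^J+\operatorname{ran}K$ has norm at most $C\varepsilon$.*

*(ii) $|\langle\Pi_{\mathcal I},\mathring A\rangle|\le C\log p\,\sqrt{|\mathcal I|/p}\,\|A\|_F$.*

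*(iii) $\big|\|\Pi_{\mathcal I}\mathring A\Pi_{\mathcal I'}\|_F^2-|\mathcal I||\mathcal I'|p^{-2}\|\mathring A\|_F^2\big|\le p^{-0.45}\|A\|_F^2$.*

*(iv) $\|\Pi_{\mathcal I}\mathring A\Pi_{\mathcal I}\|_F\le C\log p\,(|\mathcal I|/p+p^{-1/2})\|A\|_F$.*

*(v) $|\langle G,A\rangle|\le C\sqrt{\log p/p}\sum_{ij}|\Delta_{ij}|\le C\sqrt{\log p}\,\|A\|_F$.*

*Proof.* For (i), apply (R2) to quadratic forms on a $1/4$-net of each subspace. For $|J|=j\ge1$, the union bound has at most $p^2\binom pj9^{j+r}$ terms. The resulting deviation is $C\sqrt{(j\log(ep/j)+r+\log p)/p}$, which is at most $C\varepsilon$ in the stated range.

For a fixed unit vector $u$, (R2) places $\|\Pi_{\mathcal I}u\|$ within $C\sqrt{\log p/p}$ of $\sqrt{|\mathcal I|/p}$, with failure probability at most $p^{-10}$. Hence

$$\big|u^\top\Pi_{\mathcal I}u-|\mathcal I|/p\big|\le C\log p\,\sqrt{|\mathcal I|}/p.$$

Apply this to the directions $S^{\star-1/2}(e_i\pm e_j)$ and polarize. Since $\sum|\Delta_{ij}|\le C\sqrt p\|A\|_F$, this proves (ii). Each entry of $S^{\star-1/2}GS^{\star-1/2}$ is $C$-Lipschitz with conditional mean $O(p^{-0.6})$, which proves (v).

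Call a sparse matrix $m$-flat if it has exactly $m$ nonzero entries on or above the diagonal, each equal to $\pm m^{-1/2}$. There are at most $p^{Cm}$ such matrices. Each has $\|\mathring A\|_{\rm op}\le Cm^{-1/2}$ and $\|\mathring A\|_F\le C$. Sorting entries and summing by parts expresses any sparse $\Delta$ as a nonnegative combination of flat matrices, with total weight at most $C\sqrt{\log p}\|\Delta\|_F$.

Take an $m$-flat and an $m'$-flat matrix with $m\ge m'$. The function $\operatorname{tr}(\Pi_{\mathcal I}\mathring A\Pi_{\mathcal I'}\mathring A')$ is $Cm^{-1/2}$-Lipschitz in the eigenvectors. The traceless symmetric matrices form an irreducible representation of $SO(p)$, so its mean is

$$\big(|\mathcal I||\mathcal I'|/p^2+O(1/p)\big)\langle\mathring A,\mathring A'\rangle.$$

By (R2), all such functions deviate by at most $C\sqrt{\log p/p}$. Bilinearity proves (iii).

Similarly, $\|\Pi_{\mathcal I}\mathring A\Pi_{\mathcal I}\|_F$ is $Cm^{-1/2}$-Lipschitz for an $m$-flat matrix, with mean at most $C(|\mathcal I|/p+p^{-1/2})$. The same union bound and the triangle inequality prove (iv). ∎

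### B.2 Spectral dispersion

Let $q_T(u)$ be the upper $u$-quantile of $\nu_T$, and define

$$\mathcal D(T)=\inf_{t_*>0}\mathbb E\min\{1,(t_*/t-1)^2/\delta^2\}.$$

The next lemma says that a nonscalar population spectrum widens every logarithmic quantile gap. Its angular variables are inspired by the semicircular analysis of Biane (1997).

**Lemma 6 (Dispersion inequality).** *For $T\succ0$, the function $e(u)=\log q_T(u)-\log q_I(u)$ is nonincreasing. If $\eta\le u<u'\le1-\eta$, then*

$$e(u)-e(u')\ge c_\eta\,\delta\,(u'-u)\,\mathcal D(T),$$

*where $c_\eta>0$ depends only on $\eta$ and $\epsilon_0$.*

*Proof.* For almost every $u$, the density is positive at $x=q_T(u)$. At such a point, put

$$\psi=\arg\mathsf m(x),\qquad\theta_t=\arg(1+t\mathsf m(x)),\qquad\mathsf J=x\operatorname{Im}\mathsf m(x).$$

Then $0<\theta_t<\psi<\pi$. Write $\mathcal L[f]=\gamma\mathbb Ef(\theta_t)-f(\psi)$ and $a(\theta)=\theta-\sin\theta\cos\theta$. We claim

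$$\mathcal L[\sin^2]=0,\qquad\mathcal L[\sin\cos]=\mathsf J,\qquad\mathcal L[a]=\pi\gamma u-\pi.\tag{13}$$

The first two identities are the imaginary and real parts of (11), multiplied by $\operatorname{Im}\mathsf m$. For the third, the function $z\mathsf m+\log\mathsf m-\gamma\mathbb E\log(1+t\mathsf m)$ has derivative $\mathsf m$ and imaginary part $\pi$ at $+\infty$. Integrating the density gives $\pi\gamma u=\pi-\mathsf J-\psi+\gamma\mathbb E\theta_t$, as required.

A subscript zero will denote the same quantities for $T=I$ at the same $u$.

*Comparison of $\psi$ and $\psi_0$.* The first identity in (13) forces $\psi>\pi/2$, because $\gamma<1$. Let $\rho=\mathbb E\sin^2\theta_t$ and $\mathsf a(\rho)=a(\arcsin\sqrt\rho)$. The derivative $\mathsf a'(\rho)=\sqrt{\rho/(1-\rho)}$ is strictly increasing.

Since $a(\psi)=\pi-\mathsf a(\gamma\rho)$, we have $\pi u=\mathbb Ea(\theta_t)+\mathsf a(\gamma\rho)/\gamma$. Jensen's inequality gives

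$$\mathsf a(\rho)+\mathsf a(\gamma\rho)/\gamma\le\pi u\le\pi-\mathsf a(\rho)+\mathsf a(\gamma\rho)/\gamma.\tag{14}$$

The left endpoint strictly increases with $\rho$, and the right endpoint strictly decreases. For $T=I$, one inequality is an equality. Therefore $\rho\le\rho_0$, and so $\psi\ge\psi_0$.

*Comparison of densities.* Define

$$H(\theta)=\int_0^\theta\sin(y-\theta_0)\sin(y-\psi_0)\,dy.$$

It equals $\theta\sin\theta_0\sin\psi_0$ plus a linear combination of $a(\theta)$ and $\sin^2\theta$. Hence (13) gives

$$\sin\theta_0\sin\psi_0\,(\mathsf J_0-\mathsf J)=\gamma\mathbb E[H(\theta_0)-H(\theta_t)]+H(\psi)-H(\psi_0).$$

The function $H$ increases on $(0,\theta_0)$, decreases on $(\theta_0,\psi_0)$, and increases on $(\psi_0,\pi)$. Since $\theta_t<\psi$, $\psi\ge\psi_0$ and $\gamma<1$, the right side is at least

$$\gamma\,\mathbb E[H(\theta_0)-H(\theta_t\wedge\psi_0)]\ge0.\tag{15}$$

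Thus $\mathsf J\le\mathsf J_0$. Almost everywhere, $-e'(u)=\pi\gamma(1/\mathsf J-1/\mathsf J_0)$. The function $\log q_I$ is locally absolutely continuous, and the singular part of $\log q_T$ is nonincreasing. This proves monotonicity.

*Stability.* Let $u\in[\eta,1-\eta]$, and allow constants to depend on $\eta$. Equality in (14) gives $\sin\theta_0\ge c$. Since $\sin\psi_0=\delta\sin\theta_0$, we also have $c\le\psi_0-\theta_0\le\pi-c$. Thus (15) is at least $c\gamma\mathbb E(\theta_t-\theta_0)^2$. Using $\mathsf J\le\mathsf J_0\le2\delta$ gives

$$-e'(u)\ge c\delta\,\mathbb E(\theta_t-\theta_0)^2.$$

Finally, $\cot\theta_t-\cot\psi=1/(t\operatorname{Im}\mathsf m)$. Let $t_*>0$ correspond to the angle $\theta_0$ in this relation. Then

$$\frac{t_*}t-1=\frac{\cot\theta_t-\cot\theta_0}{\cot\theta_0-\cot\psi}.$$

The denominator is at least $\cot\theta_0-\cot\psi_0\ge c/\delta$. Consequently $\mathbb E(\theta_t-\theta_0)^2\ge c\mathcal D(T)$. Integrating in $u$ finishes the proof. ∎

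**Lemma 7 (Uniform spectral law).** *The Kolmogorov distance between the empirical law of $TW$ and $\nu_T$ tends to zero in probability, uniformly over positive definite $S\in\mathcal S$.*

*Proof.* Since $\mathcal S$ is a cone, it suffices to count eigenvalues above one. This count is the number of positive eigenvalues of $Z-D$, where $D=(T^{-1}-I)/\delta$.

For $z$ in a compact subset of the upper half-plane, $(Z-D-z)^{-1}(D+i)$ is bounded uniformly in $D$. The resolvent identity therefore shows that $(Z-D-z)^{-1}$ is Lipschitz as a function of $(D+i)^{-1}$, in operator norm. The same holds for freely independent operators.

On a fixed graph, the real and imaginary entries of $(D+i)^{-1}$ are bounded rational functions of degree $O(p)$ in $O(p)$ variables. Apply (R5) to their comparisons with a grid of mesh $p^{-2}$, and sum over graphs. This gives a $C/p$-net for these inverses, with at most $e^{Cp\log p}$ elements.

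For a net element, the normalized resolvent trace is $O(p^{-1/2})$-Lipschitz in the eigenvectors. A fixed deviation thus has probability $e^{-\Omega(p^2)}$ by (R2), which permits a union bound. Clipping the eigenvalues of $D$ at $\pm\Lambda$ changes $(D+i)^{-1}$ by $O(1/\Lambda)$. Hence (R3), followed by $\Lambda\to\infty$, shows that the Stieltjes transforms are uniformly close to those of the free convolution.

The quantity $p^{-1}\operatorname{tr}\arctan((Z-D)/y)$ is within $C/y$ of its value at $Z=0$, and so is its free counterpart. Its derivative in $y$ is minus the real part of the Stieltjes transform at $iy$. Integrating down from large $y$ shows that the two quantities differ by $o(1)$ for each fixed $y>0$.

The free law has bounded density. The imaginary part of the Stieltjes transform therefore bounds the empirical mass of $[-y,y]$ by $Cy+o(1)$. Letting $y\downarrow0$ shows that the two masses of $(0,\infty)$ agree up to $o(1)$.

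The free mass equals $\nu_T(1,\infty)$. Indeed, both are the limit of the same normalized count when $(T,n)$ is replaced by $(T\otimes I_j,jn)$ and $j\to\infty$. ∎

### B.3 The cost of a localized error

We use Krein's spectral shift. For a rank-one change $X\mapsto X+auu^\top$, let $\xi(x)$ be the increase in the number of eigenvalues above $x$. Then $|\xi|\le1$, and $\operatorname{tr}\varphi$ changes by $\int\varphi'\xi$. The Poisson integral of $\xi$ at $z$ is

$$\pi^{-1}\arg\big(1+a\,u^\top(X-z)^{-1}u\big).$$

**Lemma 8 (Stability of shifts).** *(i) Let $D$ be real symmetric, let $a$ and $u$ be real, and let $w\notin\mathbb R$. If $\|E\|_{\rm op}\le|\operatorname{Im}w|/4$, then replacing $D$ by $D+E$ changes $\arg(1+a\,u^\top(w+D)^{-1}u)$ by at most $C\|E\|_{\rm op}/|\operatorname{Im}w|$.*

*(ii) Suppose $\varphi'$ has support in $[-C,C]$ and total variation at most $C$. Let $|\xi|,|\xi^0|\le1$. If their Poisson integrals differ by at most $C\varepsilon y^{-C}$ at $x+iy$, for $|x|\le C$ and $0<y\le1$, then $|\int\varphi'(\xi-\xi^0)|\le C\varepsilon^c$.*

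*Proof.* For (i), put $q=u^\top(w+D)^{-1}u$. Then $|\operatorname{Im}q|=|\operatorname{Im}w|\,\|(w+D)^{-1}u\|^2$. The perturbation changes $q$ by at most $2\|E\|_{\rm op}|\operatorname{Im}q|/|\operatorname{Im}w|$. Since $|1+aq|\ge|a\operatorname{Im}q|$, the claim follows.

For (ii), Poisson smoothing changes $\varphi'$ by at most $C\sqrt y$ in $L^1$. The integral is therefore at most $C(\sqrt y+\varepsilon y^{-C})$. Choose $y$ to be a small power of $\varepsilon$. ∎

Define

$$\xi_\theta(x)=\pi^{-1}\arg(1+\theta g(x+i0)),\qquad V(\theta)=\int_{\delta-2}^{\delta+2}\varphi_{\tau_k}'(x)\xi_\theta(x)\,dx.$$

Direct differentiation gives, for $|\theta|\ne1$,

$$V'(\theta)=\int\frac{\varphi_{\tau_k}'(x)}{1+\theta^2-\theta(x-\delta)}\,\sigma(dx).$$

The numerator has integral zero and changes sign once, from negative to positive. The reciprocal of the denominator increases in $x$ when $\theta>0$ and decreases when $\theta<0$. Hence $V'$ has the sign of $\theta$.

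On $[-1/2,1/2]$, the function $V$ is smooth with uniform derivative bounds, and $V''(0)=\omega$ by (12). Therefore

$$V(\theta)\ge c\min(\theta^2,1)\quad\text{for all }\theta,\qquad V(\theta)\le C\theta^2\quad\text{for }|\theta|\le1/2.\tag{16}$$

Fix a small constant $t_0$ so that $\|\Delta\|_{\max}\le2t_0$ implies $\|A\|_{\rm op}\le1/4$ and the hypothesis of (P3), for sparse $\Delta$.

**Lemma 9 (Localized errors).** *Let $\Delta=\Delta_1+\Delta_2+\Delta_3$ be sparse, with disjointly supported symmetric parts and $T\succ0$. Suppose:*

- *$\Delta_1$ has at most $m$ nonzero entries;*
- *$\Delta_1$ and $\Delta_2$ are supported on $J\times J$, where $|J|\le\varepsilon^3p$;*
- *$\|\Delta_2\|_{\max}\le t_0$ and $\|\Delta_3\|_{\max}\le\varepsilon\le t_0$.*

*Then, for a constant $c_2\in(0,1)$,*

$$\Phi(A)-\Phi(A_2+A_3)\ge\operatorname{tr}V(A_1+A_2)-\operatorname{tr}V(A_2)-Cm\varepsilon^{c_2}-Cr.$$

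*The term $Cr$ can be omitted if $|J|\le\varepsilon^2p^{c_1}$.*

*Proof.* Let $\tau$ be the eigenvalue $x_{k+1}$ at $A_2+A_3$. By (P1) and (P3), the left side is at least $F_\tau(A)-F_\tau(A_2+A_3)$, and $\tau\le C$. By (P2), (P3) and rigidity,

$$|\min(\tau,\delta+2)-\tau_k|\le C\varepsilon.\tag{17}$$

*The case $K=0$.* For bounded $z=x+iy$, put $\Gamma=W(Z-z)^{-1}$ and $\mathcal U=S^{\star-1/2}\mathbb R^J$. We may assume $y\ge\varepsilon^c$, since the estimate needed in Lemma 8(ii) is otherwise trivial.

Summation by parts in Lemma 5(i), together with (R1), shows that $\Gamma$ compresses to $gI+O(\varepsilon y^{-C})$ on $\mathcal U+\operatorname{ran}K$. Since $\|\Gamma\|_{\rm op}\le C/y$, the same holds for $(\Gamma^{-1}+A_3)^{-1}$. For real symmetric $D$ with range in $\mathcal U$, the Schur complement formula then shows that $(\Gamma^{-1}+A_3+D)^{-1}$ compresses on $\mathcal U$ to

$$\big(g^{-1}I+D+O(\varepsilon y^{-C})\big)^{-1}.\tag{18}$$

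This estimate requires no bound on $D$.

We have $X_0(A)-z=W^{1/2}(\Gamma^{-1}+A)W^{1/2}$. Add $A_1$ in at most $m$ rank-one steps within $\mathcal U$. Since $|\operatorname{Im}g^{-1}|\ge y$, Lemma 8 compares each spectral shift with the shift obtained by deleting the error term in (18).

These comparison shifts telescope to

$$\xi^0=\sum_{\theta\in\operatorname{spec}(A_1+A_2)}\xi_\theta-\sum_{\theta\in\operatorname{spec}(A_2)}\xi_\theta,\qquad|\xi^0|\le m.$$

Hence $F_\tau(A)-F_\tau(A_2+A_3)=\int\varphi_\tau'\xi^0+O(m\varepsilon^c)$.

Outside $[\delta-2,\delta+2]$, the shifts from $A_2$ vanish. The other shifts are nonpositive on the left and nonnegative on the right, as is $\varphi_\tau'$. Their contribution is therefore nonnegative. Inside the interval, (17) allows us to replace $\tau$ by $\tau_k$ at cost $Cm\varepsilon$. This proves the inequality for $K=0$.

*General $K$.* By (P2), the same inequality holds with the extra error $Cr$. To remove this error, put $\Gamma_K=W_K((W_K-I)/\delta-z)^{-1}$. Then $\|\Gamma_K\|_{\rm op}\le C/y$ and

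$$\Gamma_K=(I+K)^{1/2}(\Gamma^{-1}+K/\delta)^{-1}(I+K)^{1/2}.$$

Apply the Schur complement formula on $\mathcal U+\operatorname{ran}K$. It shows that $\Gamma_K$ compresses to $gI+O(\varepsilon y^{-C})$ on the intersection of this space with $\ker K$.

If $|J|\le\varepsilon^2p^{c_1}$, then (10) places every unit vector of $\mathcal U$ within $C\varepsilon$ of that intersection. Thus $\Gamma_K$ has the same compression estimate on $\mathcal U$. The first argument now applies directly to $X_K$. ∎

### B.4 Quadratic expansion

The objective has a kink at $\tau_k$, which may lie inside the noise spectrum. We first expand a single kink.

**Lemma 10 (Expansion at a kink).** *Let $\Delta$ be sparse with $\|\Delta\|_{\max}\le\varepsilon$. Put $E=W^{1/2}A^\circ W^{1/2}$ and $P=\mathbf 1\{Z>u\}$. Uniformly for $|u|\le C$,*

$$\operatorname{tr}(Z+E-u)_+-\operatorname{tr}(Z-u)_+-\operatorname{tr}(PE)=\frac{\|A^\circ\|_F^2}2\int_{x>u}(x-\delta)\,d\sigma+O\big(\varepsilon^c(1+\|A\|_F^2)\big).$$

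*Proof.* Work in the eigenbasis of $Z$, and set $d_a=|\zeta_a-u|$. The left side is the maximum, over orthogonal projectors $P'$, of

$$\sum_{a,j}\Big[E_{aj}D_{aj}-\tfrac12(d_a+d_j)D_{aj}^2\Big],\qquad D=P'-P.\tag{19}$$

This uses $PDP=-PD^2P$ and $(I-P)D(I-P)=(I-P)D^2(I-P)$, identities also used by Bach et al. (1999).

Put $\eta=\varepsilon^{1/4}$, and call an index *far* if $d_a>\eta$. Define

$$\mathcal T=\sum\frac{E_{aj}^2}{2(d_a+d_j)},$$

where the sum is over ordered pairs of far indices on opposite sides of $u$.

*Upper bound.* Take $P'=\mathbf 1\{Z+E>u\}$. Maximizing each summand shows that far opposite pairs contribute at most $\mathcal T$.

Let $\Pi_+$ project onto the far indices above $u$. The Davis–Kahan inequality bounds $\Pi_+D$ by $E/\eta$, in both operator and Frobenius norm. Hence

$$\|\Pi_+D\Pi_+\|_F=\|\Pi_+D^2\Pi_+\|_F\le C\varepsilon\eta^{-2}\|A\|_F.$$

The same holds below $u$. Far pairs on the same side thus contribute at most $C\varepsilon\eta^{-2}\|A\|_F^2$.

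There are at most $Cp^{0.6}$ indices with $d_a\le p^{-0.4}$. Since $\|D\|_{\rm op}\le1$, their block contributes at most the trace norm of that block of $E$. Lemma 5(iv) bounds this by $Cp^{-0.1}\log p\,\|A\|_F$.

Every remaining pair has $\min(d_a,d_j)\le\eta$. Group these pairs dyadically by $y\asymp\max(d_a,d_j)\ge p^{-0.4}$, and maximize each summand. Lemma 5(iii) bounds their total by

$$C\sum_y\frac{y\min(y,\eta)+p^{-0.45}}y\,\|A\|_F^2\le C\big(\eta\log(1/\eta)+p^{-0.05}\big)\|A\|_F^2.$$

*Lower bound.* Let $D^0$ have entries $E_{aj}/(d_a+d_j)$ on far opposite pairs and zeros elsewhere. The formula

$$\frac1{d_a+d_j}=\int_0^\infty e^{-td_a}e^{-td_j}\,dt\tag{20}$$

gives $\|D^0\|_{\rm op}\le C\varepsilon/\eta$ and $\|D^0\|_F\le C\|A\|_F/\eta$. Take $P'=e^\Xi Pe^{-\Xi}$, where $\Xi=[D^0,P]$. Since $[\Xi,P]=D^0$,

$$\|P'-P-D^0\|_F\le C\varepsilon\eta^{-2}\|A\|_F.$$

The value of (19) is therefore at least $\mathcal T-C\varepsilon\eta^{-3}\|A\|_F^2$.

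*Evaluation of $\mathcal T$.* We have $E_{aj}^2=(1+\delta\zeta_a)(1+\delta\zeta_j)(A^\circ_{aj})^2$. By (20) and summation by parts, the kernel defining $\mathcal T$ is a mixture of indicators of index rectangles, with total weight $O(1/\eta)$. Lemma 5(iii) and (R1) give

$$\mathcal T=\frac{\|A^\circ\|_F^2}2\iint\frac{\mathbf 1_{x>u}-\mathbf 1_{y>u}}{x-y}\,\sigma(dx)\sigma(dy)+O(\varepsilon^c\|A\|_F^2).$$

Restoring the excluded near pairs in the integral costs $O(\eta\log(1/\eta))$. Finally, $\mathrm{p.v.}\int(x-y)^{-1}\sigma(dy)=(x-\delta)/2$ on the support, which identifies the double integral. ∎

**Lemma 11 (Quadratic profile likelihood).** *For sparse $\Delta$ with $\|\Delta\|_{\max}\le\varepsilon$,*

$$\Phi(A)-\Phi(0)=\langle G,A\rangle+\frac\omega2\|\mathring A\|_F^2+\frac{p-k}2\bar a^2+O\big(\varepsilon^c(R+\|A\|_F^2)\big).$$

*Proof.* Write $\Phi_0$ for the objective with $K=0$.

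*Removing $K$.* All thresholds giving equality in (P1) are within $C\varepsilon$ of $\tau_k$. By (P2), therefore,

$$\Phi(A)-\Phi_0(A)=\operatorname{tr}\varphi_{\tau_k}(X_K(A))-\operatorname{tr}\varphi_{\tau_k}(X_0(A))+O(r\varepsilon).\tag{21}$$

The numbers $x_j/(1+\delta x_j)$ are the eigenvalues of $N=(I-T^{-1/2}W_K^{-1}T^{-1/2})/\delta$. Moreover,

$$T^{1/2}(N-z)T^{1/2}=(I-W_K^{-1})/\delta-zI+(1-\delta z)A.$$

Pass from $W^{-1}$ to $W_K^{-1}$ in at most $2r$ rank-one steps. Apply Lemma 8 to each step, with $w=-z$ and $E=(1-\delta z)A$. In the transformed variable, the derivative of $\varphi_{\tau_k}$ still has bounded support and variation.

Thus (21) differs from its value at $A=0$ by $O(r\varepsilon^c)$. It suffices to prove the expansion for $\Phi_0$.

*The scalar direction.* Direct calculation gives

$$\Phi_0(\bar aI)-\Phi_0(0)=\bar a\operatorname{tr}G+\frac{p-k}2\bar a^2(1+O(\varepsilon)).$$

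*The traceless direction.* We have $bT=b'(I+\delta A^\circ)$ with $b'=b(1+\delta\bar a)$. Let $\widetilde\varphi_\tau$ be defined with $b'$ in place of $b$. By (P1), the difference $\Phi_0(A)-\Phi_0(\bar aI)$ lies between two values of

$$\operatorname{tr}\widetilde\varphi_\tau(Z+E)-\operatorname{tr}\widetilde\varphi_\tau(Z),\qquad|\tau-\tau_k|\le C\varepsilon.$$

Integrate Lemma 10 against the finite signed measure $\widetilde\varphi_\tau''$. By (12), each of these values equals

$$\langle\widetilde\varphi_\tau'(Z)W,A^\circ\rangle+\tfrac12(\omega+O(\varepsilon))\|A^\circ\|_F^2+O\big(\varepsilon^c(1+\|A\|_F^2)\big).$$

The matrix $\widetilde\varphi_\tau'(Z)W-G$ is a sum of two mixtures of interval projectors. One has total weight $O(\varepsilon)$. The other has bounded weight and intervals of length $O(\varepsilon p)$.

Lemma 5(ii) therefore shows that the linear term is $\langle G,\mathring A\rangle+O(\sqrt\varepsilon\log p\,\|A\|_F)$. This error is absorbed because $R\ge\log^2p$. Adding the scalar contribution proves the lemma. ∎

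## C PROOF OF THEOREM 1

Work on the events of (R1) and Lemmas 5 and 7, with a deterministic $o(1)$ tolerance in Lemma 7. Their intersection has probability tending to one.

Consider any feasible $S$ with

$$\mathrm{gap}:=\Phi(A)-\inf\Phi\le1.$$

Since $A=0$ is feasible, $\Phi(A)\le\Phi(0)+1$. Sections C.1 and C.3 argue along arbitrary subsequences of outcomes and of such points. Their conclusions are therefore uniform over the sublevel set.

### C.1 All but $o(p)$ entries are accurate

Pass to a subsequence on which $\delta$ converges and $k/p\to\alpha<1$. The functions $\delta^{-1}\log(bq_I(u))$ converge to a bounded, strictly decreasing function $y(u)$. The functions $\delta^{-2}h(e^{\delta y})$ converge to a strictly convex function $\Psi(y)$, which grows at least linearly at both ends. By (4), (R1) and (P3),

$$\Phi(0)/p\to\int_\alpha^1\Psi(y(u))\,du,\qquad\int_\alpha^1\Psi'(y(u))\,du=0.$$

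By Lemma 6 and Helly's theorem, a further subsequence of $\delta^{-1}\log(q_T/q_I)$ converges to a nonincreasing, extended-real function $e_\infty$. Lemma 7 and (P2) give

$$\delta^{-1}\log\lambda_{\lceil up\rceil}\to y(u)+e_\infty(u)$$

almost everywhere. Fatou's lemma now yields $\int_\alpha^1\Psi(y+e_\infty)\le\int_\alpha^1\Psi(y)$. In particular, $e_\infty$ is integrable on $(\alpha,1)$.

Both $\Psi'(y)$ and $e_\infty$ are nonincreasing, and the first has integral zero. Chebyshev's integral inequality gives $\int_\alpha^1\Psi'(y)e_\infty\ge0$. Strict convexity then forces $e_\infty=0$ on $(\alpha,1)$.

The stability part of Lemma 6 implies $\mathcal D(T)\to0$. Hence all but $o(p)$ eigenvalues of $T$ equal $t_*(1+o(\delta))$ for some $t_*$. By (P2) and (R1), the condition $e_\infty=0$ forces $\log t_*=o(\delta)$. Using (9), we conclude that

$$m(t)=o(p)\qquad\text{for every fixed }t>0.\tag{22}$$

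### C.2 Resetting large entries

Fix $t\le t_0$. Set to zero every entry of $\Delta$ exceeding $t$ in magnitude, which may restore missing true edges to $S$. Delete all false edges at the endpoints of restored edges. Then delete further false edges until the budget $s$ is met.

The resulting matrix is in $\mathcal S$ and is positive definite. At most $Cm(t)$ entries have changed. Let $\Delta_1$ be the part of $\Delta$ that was removed. Since $m(t)\le\mathcal E(t)/t^2$,

$$\sum_{ij}\min(|(\Delta_1)_{ij}|,1)\le C\mathcal E(t)/t.\tag{23}$$

Let $\Lambda$ be a large constant and let $\varepsilon<t/\Lambda$. Split the remaining entries into $\Delta_2'$, $\Delta_2''$ and $\Delta_3$, with magnitudes in $(t/\Lambda,t]$, $(\varepsilon,t/\Lambda]$ and $[0,\varepsilon]$, respectively. Put $\Delta_2=\Delta_2'+\Delta_2''$.

By (16), there is a smooth function $U\le V$ with $U(\theta)\ge c\min(\theta^2,1)$. We can take it equal to $V$ on $[-1/4,1/4]$ and constant outside $[-1/2,1/2]$, with uniform derivative bounds. The Helffer–Sjöstrand formula and the resolvent identity give

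$$\|U'(X+E)-U'(X)\|_1\le C\min(\|E\|_1,\operatorname{rank}E)$$

for symmetric $X,E$. Applying this one symmetric pair of entries at a time, (23) gives $\|U'(X+A_1)-U'(X)\|_1\le C\mathcal E(t)/t$.

Differentiate along $A_2''$, whose operator norm is at most $Ct/\Lambda$. With (9), this yields

$$\begin{aligned}\operatorname{tr}V(A_1+A_2)-\operatorname{tr}V(A_2)&\ge\operatorname{tr}U(A_1+A_2')-\operatorname{tr}U(A_2')-C\mathcal E(t)/\Lambda\\&\ge c\mathcal E(t)-C[\mathcal E(t/\Lambda)-\mathcal E(t)]-C\mathcal E(t)/\Lambda.\end{aligned}$$

Fix $\Lambda$ large enough to absorb the last term. The parts $\Delta_1,\Delta_2$ occupy at most $Cm(\varepsilon)$ rows. Since the reset matrix is feasible, $\Phi(A)-\Phi(A_2+A_3)\le\mathrm{gap}$.

Suppose $Cm(\varepsilon)\le\varepsilon^3p$ and $\varepsilon^{c_2}\le ct^2$. Lemma 9 then gives

$$\mathcal E(t)\le(1-c)\,\mathcal E(t/\Lambda)+C(\mathrm{gap}+r).\tag{24}$$

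The rearrangement is the hole-filling device of Widman (1971). The term $r$ is absent if also $Cm(\varepsilon)\le\varepsilon^2p^{c_1}$.

### C.3 A bound on the total truncated error

We claim that $\mathcal E(0)\le R\log p$. Otherwise, along a subsequence, $\mathcal E(0)/R\to\infty$.

By (22), we may let $\varepsilon\to0$ slowly enough that (24) holds at every fixed $t\le t_0$. Iterating a fixed number $j$ of times gives

$$\mathcal E(t)\le(1-c)^j\mathcal E(0)+CR.$$

Since $j$ is arbitrary, $m(t)=o(\mathcal E(0))$ for every fixed $t$.

Choose a possibly slower sequence $\varepsilon\to0$ with $m(\varepsilon)=o(\mathcal E(0))$. Let $\Delta'$ keep only the entries of magnitude at most $\varepsilon$. Then $\|A'\|_F^2\asymp\mathcal E(0)$. By (P1)–(P3),

$$\Phi(A')\le\Phi(A)+Cm(\varepsilon)\le\Phi(0)+o(\mathcal E(0)).$$

On the other hand, Lemmas 11 and 5(v) give

$$\Phi(A')-\Phi(0)\ge c\mathcal E(0)-C\sqrt{\mathcal E(0)\log p}-o(\mathcal E(0)).$$

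These inequalities contradict each other, which proves the claim.

### C.4 Existence and uniform accuracy

Take $\varepsilon=p^{-c_1/10}$ and $c_0\le c_1/10$. We now have $\mathcal E(0)\le p^{2c_0}$ and $m(\varepsilon)\le p^{2c_0}\varepsilon^{-2}$. Hence (24) holds without the term $r$ for every $t\in[\varepsilon^{c_2/4},t_0]$.

Iterate from $t=\varepsilon^{c_2/8}$ down to the lower end of this range. For a constant $c_3>0$ independent of $c_0$, we get

$$\mathcal E(\varepsilon^{c_2/8})\le C\,\mathrm{gap}+Cp^{2c_0-c_3}.$$

Take $c_0\le c_3/4$. Whenever the gap is below a small constant, it follows that

$$\|\Delta\|_{\max}^2\le C\,\mathrm{gap}+p^{-c}.\tag{25}$$

The exponent $c$ does not deteriorate if $c_0$ is reduced further.

This sublevel set is therefore contained in a compact subset of the positive definite cone. Since $\mathcal S$ is closed and $\Phi$ is continuous, a minimizer exists, and (3) supplies its factor. At gap zero, (25) proves (7).

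### C.5 Least-squares equivalence

Define $\mathcal Q(A)=\langle G,A\rangle+\frac\omega2\|A\|_F^2$. By (5),

$$\|S/b-Y\|_\star^2=\frac{2\delta^2}\omega\mathcal Q(A)+\text{a term independent of }S.\tag{26}$$

Let $A^\sharp$ minimize $\mathcal Q$ over $S\in\mathcal S$. Since $\mathcal Q(A^\sharp)\le0$, Lemma 5(v) gives $\|A^\sharp\|_F^2\le C\log p$.

We next show that its entries are small. Put $\mathcal E^\sharp(t)=\sum_{|\Delta^\sharp_{ij}|>t}(\Delta^\sharp_{ij})^2$, and reset as in Section C.2. The removed part has $\sum|(\Delta_1)_{ij}|\le C\mathcal E^\sharp(t)/t$. Optimality gives

$$0\ge\langle G,A_1\rangle+\tfrac\omega2\|A_1\|_F^2+\omega\langle A_1,A^\sharp-A_1\rangle.$$

Split $A^\sharp-A_1$ at entry size $t/\Lambda$. Use Cauchy–Schwarz for the larger entries, trace-norm duality for the smaller entries, and Lemma 5(v) for the linear term. This gives

$$0\ge c\mathcal E^\sharp(t)-C[\mathcal E^\sharp(t/\Lambda)-\mathcal E^\sharp(t)]-C\Big(\Lambda^{-1}+t^{-1}\sqrt{\log p/p}\Big)\mathcal E^\sharp(t).$$

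Thus $\mathcal E^\sharp(t)\le(1-c)\mathcal E^\sharp(t/\Lambda)$ for $p^{-1/4}\le t\le t_0$. Iteration from $t=p^{-1/8}$ gives $\|\Delta^\sharp\|_{\max}\le p^{-c}$.

Both $A^\sharp$ and the likelihood minimizer $\widehat A$ now have polynomially small operator norm, and squared Frobenius norm at most $Cp^{2c_0}$. For either matrix, $A^\circ$ is feasible, because it corresponds to rescaling $S$. Reduce $c_0$ if necessary. Lemma 11 and $|\operatorname{tr}G|\le Cp^{0.4}$ then give, up to errors $O(p^{-c})$,

$$\Phi(A)-\Phi(0)=\mathcal Q(A^\circ)+\frac{p-k}2\bar a^2,\qquad\mathcal Q(A)=\mathcal Q(A^\circ)+\frac{\omega p}2\bar a^2.$$

Lemma 11 also applies to $(A^\sharp)^\circ$, since its support lies in the union of the supports of $S^\sharp$ and $S^\star$. Using this competitor,

$$\Phi(\widehat A)-\Phi(0)\le\mathcal Q(A^\sharp)+O(p^{-c}).$$

Since $\mathcal Q(\widehat A^\circ)\ge\mathcal Q(A^\sharp)$, the scalar part of $\widehat A$ satisfies $p\bar a^2=O(p^{-c})$. Therefore $\mathcal Q(\widehat A)\le\mathcal Q(A^\sharp)+O(p^{-c})$. By (26), this proves (6) after a final reduction of $c_0$. ∎

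## D PROOFS OF THE COROLLARIES

Let $\mathcal A_\star$ be the space of matrices $A$ whose $\Delta$ is supported on the true graph and the diagonal. It contains $I$ and has dimension $N_\star=p+s_\star/2$. Let $\mathcal P$ be its Frobenius projector.

By (R1), the traceless part of $G$ has squared norm $(1+o(1))pb^2v_k$. Irreducibility gives the conditional mean

$$\mathbb E\|\mathcal P\mathring G\|_F^2=\frac{2(N_\star-1)}{(p+2)(p-1)}\|\mathring G\|_F^2.$$

The norm $\|\mathcal P\mathring G\|_F$ is $C$-Lipschitz in the eigenvectors, and the scalar part of $G$ has norm $O(p^{-0.1})$. Hence (R2) gives

$$\|\mathcal PG\|_F^2=(1+o(1))\,2N_\star b^2v_k/p.\tag{27}$$

*Proof of Corollary 2.* We have $\mathcal Q(\widehat A)\le1$. Split $\widehat\Delta$ into its entries on and off the true support. Equation (27) and Lemma 5(v) give

$$|\langle G,\widehat A\rangle|\le C\big(1+\sqrt{s\log p/p}\big)\|\widehat A\|_F.$$

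Thus $\|\widehat A\|_F^2\le C(1+s\log p/p)$, which is the first bound.

By (P3), $\lambda_k>1$ when $k\ge1$, and $|\lambda_j-1|\le C\delta$ and $\lambda_j\ge c$ for $j>k$. Formula (3) gives $\|\widehat S-\widehat B\widehat B^\top-\widehat\Sigma^{-1}\|_{\rm op}\le C\delta$. Also,

$$\|\widehat\Sigma^{-1}-\Theta^\star\|_{\rm op}\le\|\Theta^\star\|_{\rm op}\|W^{-1}-I\|_{\rm op}\le C\delta.$$

Finally, $\|\widehat S-S^\star\|_{\rm op}\le C\delta$ by (7) and $|b-1|\le C\delta$. The triangle inequality proves the second bound. ∎

*Proof of Corollary 3.* Let $S^o$ be the projection of $Y$ onto the true support in the norm $\|\cdot\|_\star$. By (27),

$$\|S^o-S^\star\|_\star^2=\frac{\delta^2}{\omega^2}\|\mathcal PG\|_F^2=(1+o(1))\frac{2p+s_\star}{nv_k}.$$

Each entry of $S^o-S^\star$, and of $S^{\star-1}(Y-S^o)S^{\star-1}$, has the form $\delta\langle G,D_0\rangle$. Here $D_0$ is deterministic and $\|D_0\|_F+|\operatorname{tr}D_0|\le C$; the trace bound uses $I\in\mathcal A_\star$. By (R2), all these entries are at most $C\sqrt{\log p/n}$. The second matrix vanishes on the true support and the diagonal.

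Let $D=\widehat S/b-S^o$, and suppose $m$ edges are missing. Since $s=s_\star$, at most $m$ edges are false. Each missing edge has $|D_{ij}|\ge\beta_{\min}/2$, so $\|D\|_F\ge\sqrt m\,\beta_{\min}/2$. If the constant in the edge condition is large enough,

$$|\langle D,Y-S^o\rangle_\star|\le C\sqrt{m\log p/n}\,\|D\|_F\le\tfrac14\|D\|_\star^2.$$

Compare with $S^o$ in (6) to obtain $\|D\|_\star^2\le2p^{1-c_0}/n$. This proves (8) and the bound on $m$. ∎

*Proof of Corollary 4.* Suppose the objective is within $\eta\delta^2$ of its minimum, for a small constant $\eta$. Then $\mathrm{gap}\le\eta$. By (25), (P3) and $\tau_k-\bar x\ge c$, we have $S\succeq cI$ and $\lambda_k\ge1+c\delta$.

Inequality (2) gives $h(\lambda_k(1-l_k))\le\eta\delta^2$, and hence $\lambda_k(1-l_k)\le1+C\sqrt\eta\,\delta$. For sufficiently small $\eta$, this forces $l_k\ge c\delta$. Therefore

$$\lambda_{\min}(B^\top B)\ge\lambda_{\min}(S)\,l_k\ge c\delta.\qquad∎$$
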